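# On unregularized stochastic limited-memory BFGS for losses of linear predictors: Convergence, divergence, and the role of the memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares and related problems, a sampled loss is flat in most directions. Convergence proofs for stochastic limited-memory BFGS (LBFGS) methods avoid this situation by assuming strongly convex samples, or by shifting, damping, or skipping curvature pairs. We ask whether such safeguards are needed. We study the unmodified scheme, in which each pair is computed on the batch that produced the step, for bounded features and a smooth, strongly convex scalar loss of a linear predictor. The objective need not be strongly convex. The results are as follows: (i) With memory one, the inverse Hessian approximations stay bounded on every finite data set and for every batch size. With suitable stepsizes, the iterates converge almost surely and the last iterate has expected error $\mathcal O(1/k)$; (ii) For every memory $m\ge2$ and every batch size, there is a least squares problem in three variables on which the iterates are almost surely unbounded for every nonsummable stepsize sequence; (iii) For every memory, a general position condition on the data gives almost sure convergence, with error $\mathcal O(1/k)$ in probability for suitable stepsizes; (iv) If the pairs are instead computed on an independent batch of size $b$, then on a class of least squares problems with continuous features, stepsizes of order $k^{-a}$, $\frac12<a\le1$, give almost sure convergence if and only if $ab>2$.

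## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\triangleq \mathsf E\left[\phi(u^Tx,v)\right],\tag{SO}$$

where $u\in\mathbb R^n$ is a random feature vector, $v$ is a label, and $\phi$ is a convex scalar loss. A batch $\xi$ consists of $b$ independent copies $(u_i,v_i)$ of $(u,v)$. It defines the sampled loss $F(x,\xi)\triangleq\frac1b\sum_{i=1}^b\phi(u_i^Tx,v_i)$. Stochastic approximation [16] moves along $-\nabla F$. Stochastic quasi-Newton methods rescale this direction:

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k,\xi_k).\tag{SQN}$$

In large problems, $H_k$ is usually the LBFGS matrix built from the last $m$ pairs of steps $s_j$ and gradient differences $y_j$.

**Motivation:** The Hessian of $F(\cdot,\xi)$ has rank at most $b$. When $b<n$, no sampled loss is strongly convex, even if $f$ is. The curvature $s_j^Ty_j/\|s_j\|^2$ then has no a priori positive lower bound, and the usual upper bound on $H_k$ is lost.

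Yousefian, Nedić, and Shanbhag [20] restore this bound for general smooth convex samples. They regularize the gradient and add a vanishing multiple of $s_j$ to $y_j$. Their bound on $H_k$ involves the $(n+m)$th power of the reciprocal of this shift, so the shift must decay extremely slowly. They leave open whether a small shift is beneficial. This raises a more basic question. Is the shift needed by the method, or only by the proof?

**Related research on curvature safeguards:** Pairs computed on a single batch were introduced by Schraudolph, Yu, and Günter [18], who also included a shift. Mokhtari and Ribeiro [13] proved convergence of the unshifted scheme for strongly convex samples. Byrd, Hansen, Nocedal, and Singer [3] use a separate batch for the curvature and assume uniformly positive definite sampled Hessians. Other analyses damp or modify the pairs [5, 19], skip them [2], or combine regularization with growing batches [10]. We know of no convergence theorem for unmodified stochastic LBFGS with singular sampled Hessians. For deterministic methods with line searches, BFGS converges without strong convexity [15, 7], and safeguarded LBFGS converges more generally [11]. The published failures of LBFGS that we know of involve nonsmooth [1] or nonconvex [6] objectives.

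Our proofs borrow three ideas. The use of a determinant as a potential is due to Powell [15]. Lemma 4.4 is a variant of the bounds on weighted pseudoinverses in [9]. The induction over sums of subspaces in Theorem 4.2 is in the spirit of Meshulam's theorem on products of projections [12].

**Contributions:** We use no shift and no regularization of the gradient, except where a shift is mentioned explicitly. Throughout, the features are bounded and $\phi$ is smooth and strongly convex in its scalar argument.

(i) **Memory one needs no safeguard.** For $m=1$, the matrices $H_k$ are uniformly bounded on every finite data set, for every batch size and every order of the batches. Almost sure convergence and an $\mathcal O(1/k)$ rate for the last iterate follow (Theorem 4.2).

(ii) **Every larger memory can fail.** For each $m\ge2$ and $b\ge1$, we construct a least squares problem with sixteen data points in $\mathbb R^3$. On it, the iterates are almost surely unbounded for every nonsummable stepsize sequence. Under polynomial stepsizes, a shift of smaller order than the stepsize does not help (Theorem 5.1).

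(iii) **Data in general position need no safeguard.** For arbitrary $m$, we bound the second moment of $\|H_k\|$ under a general position condition (Theorem 4.5). The condition holds, for example, if the features have a bounded density, sampled gradients vanish with probability zero, and $n\ge b+8m+12$. A single sample per iteration is allowed.

(iv) **Reusing the batch stabilizes the method.** With an independent curvature batch, we find the exact threshold $ab>2$ on a class of least squares problems (Theorem 5.4). Batches of size one or two then fail on problems where the scheme in (iii) converges.

For logistic regression, (i) and the density case of (iii) give convergence with high probability under small stepsizes (Corollary 4.7). Our problem class is narrower than that of [20]. Our constants depend on the data and can be exponentially large in $n$ or $m$, and we do not claim an advantage over stochastic approximation.

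**Outline of the paper:** Section 2 states the scheme and the standing assumption. Section 3 reduces convergence to bounds on $H_k$, and Section 4 proves these bounds. Section 5 contains the divergence results. Section 6 concludes, and Section 7 holds the technical proofs.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $P_{\mathcal M}$ is the orthogonal projector onto a subspace $\mathcal M$. We set $\cos(s,\mathcal M)\triangleq\|P_{\mathcal M}s\|/\|s\|$ and $\cos(s,y)\triangleq s^Ty/(\|s\|\|y\|)$. The symbols $\sigma_{\min}$ and $\sigma_+$ denote the smallest and the smallest nonzero singular value. The optimal value and solution set of (SO) are $f^*$ and $X^*$, and $x^\dagger$ is the point of $X^*$ closest to $x_0$. We write a.s. for almost surely.

## 2. Outline of the stochastic LBFGS scheme

For a pair with $s^Ty>0$, the inverse BFGS update of a matrix $C\succ0$ is

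$$\mathcal U_{s,y}(C)\triangleq V^TCV+\frac{ss^T}{s^Ty},\qquad V\triangleq I-\frac{ys^T}{s^Ty}.$$

Fix $x_0$, positive deterministic stepsizes $\gamma_k$, and $m\ge1$. Start with an empty memory, $H_0=I$, and $\theta_0=1$. With independent batches $\xi_k$, set

$$g_k:=\nabla F(x_k,\xi_k),\quad s_k:=-\gamma_kH_kg_k,\quad x_{k+1}:=x_k+s_k,\quad y_k:=\nabla F(x_{k+1},\xi_k)-g_k.\tag{S-LBFGS}$$

If $g_k=0$, the memory, $\theta_k$, and $H_k$ are left unchanged. Otherwise $(s_k,y_k)$ is stored, and the oldest pair is discarded if there are more than $m$. The matrix $H_{k+1}$ is then obtained from $\theta_{k+1}I$, where $\theta_{k+1}:=s_k^Ty_k/\|y_k\|^2$, by applying the updates of the stored pairs, oldest first. This is the scheme of [13].

We let $\mathcal F_k$ be the history before iteration $k$, so that $x_k$ and $H_k$ are $\mathcal F_k$-measurable. We write $c_k\triangleq s_k^Ty_k/\|s_k\|^2$.

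**Assumption 1.**

(a) $\phi(\cdot,v)$ is twice continuously differentiable, and $0<\alpha\le\phi''\le\beta$.

(b) $\|u\|\le R$ a.s., $\Sigma\triangleq\mathsf E[uu^T]\ne0$, and $\mathsf E[|\phi(0,v)|+\phi'(0,v)^2]<\infty$.

Let $L\triangleq\max\{1,\beta R^2\}$ and $\lambda\triangleq1/((m+1)L)$. Let $\mathcal R$ be the range of $\Sigma$, and set $\mu\triangleq\alpha\sigma_+(\Sigma)$. The function $f$ is constant along $\mathcal R^\perp$ and $\mu$-strongly convex along $\mathcal R$. Hence $X^*\ne\emptyset$ and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. By induction, $g_k,s_k,y_k\in\mathcal R$ and $H_k\mathcal R\subset\mathcal R$.

Let $A\in\mathbb R^{b\times n}$ be the matrix whose rows are the features of a batch, and let $A_k$ correspond to $\xi_k$. Define $\ell(A)\triangleq\alpha\sigma_+(A)^2/b$ for $A\neq0$, and $\ell(0)\triangleq L$.

**Property 1 (Sampled curvature).** By the mean value theorem, $y_k=G_ks_k$, where $G_k=A_k^TD_kA_k/b$ and $D_k$ is diagonal with entries in $[\alpha,\beta]$. The range of $G_k$ is the range $\mathcal L_k$ of $A_k^T$, and it contains $g_k$. The nonzero eigenvalues of $G_k$ lie in $[\ell(A_k),L]$. Consequently, if $g_k\ne0$, then

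$$s_k^Ty_k\ge\ell(A_k)\frac{(s_k^Tg_k)^2}{\|g_k\|^2}>0,\qquad \frac1L\le\theta_{k+1}\le\frac1{\ell(A_k)}.\tag{2.1}$$

In particular, the scheme is well defined.

**Property 2 (The BFGS update).** The following facts follow from the definition and the standard formulas for the inverse and the determinant of the update [14].

(a) $\mathcal U_{s,y}$ is monotone in the order $\preceq$, and $\mathcal U_{s,y}(KC)\preceq K\,\mathcal U_{s,y}(C)$ for $K\ge1$.

(b) $\mathcal U_{s,y}(C)^{-1}\preceq C^{-1}+yy^T/(s^Ty)$.

(c) $\det\mathcal U_{s,y}(C)=\det C\cdot s^TC^{-1}s/(s^Ty)$.

(d) $\mathcal U_{s,y}(C)y=s$, and the update is unchanged if $s$ and $y$ are multiplied by the same nonzero scalar.

**Lemma 2.1 (A priori bounds).** *Suppose every stored pair satisfies $0<\|y_j\|^2\le Ls_j^Ty_j$, as it does under Assumption 1. Then $H_k\succeq\lambda I$. If the memory is nonempty and $r$ is the index of its newest pair, then*

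$$\frac1{c_r}\le\|H_k\|\le\frac{m+1}{L}\prod_{j\text{ stored}}\frac L{c_j}.\tag{2.2}$$

*Proof.* Property 2(b) gives $H_k^{-1}\preceq(m+1)LI$. The lower bound in (2.2) holds because $H_k\succeq s_rs_r^T/(s_r^Ty_r)$.

The oblique projector $V_j$ satisfies $\|V_j\|^2\le\|s_j\|^2\|y_j\|^2/(s_j^Ty_j)^2$. Hence $\|V_j\|^2\le L/c_j$ and $\theta_k\|V_r\|^2\le1/c_r$. Also $c_j\le L$. Expanding the recursion writes $H_k$ as a sum of at most $m+1$ terms, each of norm at most $L^{-1}\prod_j(L/c_j)$. ∎

## 3. Convergence analysis

This section applies to any iteration (SQN) in which $H_k$ is $\mathcal F_k$-measurable and symmetric, with $H_k\succeq\lambda I$ and $H_k\mathcal R\subset\mathcal R$. Let

$$\Delta_k\triangleq f(x_k)-f^*,\qquad\eta_k\triangleq\gamma_k^2\|H_k\|^2,\qquad\nu^2\triangleq\mathsf E\|\nabla F(x^\dagger,\xi)\|^2.$$

We use two stepsize conditions:

$$\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty;\tag{3.1}$$

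$$\gamma_k=\frac{\gamma}{k+1},\qquad\gamma>\frac1{2\mu\lambda}.\tag{3.2}$$

**Lemma 3.1 (A recursive bound).** *Under Assumption 1,*

$$\mathsf E[\Delta_{k+1}\mid\mathcal F_k]\le(1-2\mu\lambda\gamma_k+2L^2\eta_k)\Delta_k+L\nu^2\eta_k.$$

*Proof.* Each $F(\cdot,\xi)$ is convex with $L$-Lipschitz gradient. Therefore $\mathsf E\|\nabla F(x,\xi)-\nabla F(x^\dagger,\xi)\|^2\le2L(f(x)-f^*)$, and so $\mathsf E[\|g_k\|^2\mid\mathcal F_k]\le4L\Delta_k+2\nu^2$. Insert this bound and $\|\nabla f(x_k)\|^2\ge2\mu\Delta_k$ into

$$\mathsf E[\Delta_{k+1}\mid\mathcal F_k]\le\Delta_k-\gamma_k\lambda\|\nabla f(x_k)\|^2+\tfrac L2\eta_k\,\mathsf E[\|g_k\|^2\mid\mathcal F_k].\qquad∎$$

**Proposition 3.2 (Convergence and rate).** *Let Assumption 1 hold.*

*(a) If $\sum_k\gamma_k=\infty$ and $\sum_k\eta_k<\infty$ a.s., then $x_k\to x^\dagger$ a.s.*

*(b) If $\sup_k\mathsf E\|H_k\|^2<\infty$ and (3.2) holds, then $k\Delta_k$ is bounded in probability. If $\|H_k\|$ is bounded by a constant, then $\mathsf E[\Delta_k]=\mathcal O(1/k)$.*

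*(c) For $U\ge1$, $\;\mathsf P(\sup_k\Delta_k>U)\le2\Delta_0/U+(2L\nu^2+6L^2)\sum_k\mathsf E[\eta_k]$.*

*Proof.* (a) By Lemma 3.1 and the Robbins–Siegmund theorem [17], a.s. $\Delta_k$ converges and $\sum_k\gamma_k\Delta_k<\infty$. Thus $\Delta_k\to0$. The iterates lie in $x_0+\mathcal R$, where $f$ is strongly convex with minimizer $x^\dagger$.

(b) Let $\Pi_k\triangleq\prod_{j<k}(1+4L^2\eta_j)$, $w_k\triangleq\Delta_k/\Pi_k$, and $\rho_k\triangleq\min\{2\mu\lambda\gamma_k,\frac12\}$. The variable $\Pi_{k+1}\ge1$ is $\mathcal F_k$-measurable, and $1-\rho_k+2L^2\eta_k\le(1-\rho_k)(1+4L^2\eta_k)$. Hence

$$\mathsf E[w_{k+1}\mid\mathcal F_k]\le(1-\rho_k)w_k+L\nu^2\eta_k.\tag{3.3}$$

Taking expectations and applying Chung's lemma [4] gives $\mathsf E[w_k]=\mathcal O(1/k)$. The limit $\Pi_\infty$ is a.s. finite, and it is bounded by a constant if $\|H_k\|$ is. Both claims follow.

(c) Assume the sum is finite. By (3.3), $w_k+L\nu^2\,\mathsf E[\sum_{j\ge k}\eta_j\mid\mathcal F_k]$ is a nonnegative supermartingale. The maximal inequality gives $\mathsf P(\sup_kw_k>U/2)\le2(\Delta_0+L\nu^2\sum_k\mathsf E[\eta_k])/U$. Markov's inequality gives $\mathsf P(\Pi_\infty>2)\le4L^2\sum_k\mathsf E[\eta_k]/\ln2$. Add the two bounds. ∎

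## 4. Stochastic LBFGS methods that need no regularization

### 4.1. Memory one

We show that a step cannot become nearly orthogonal to the features of its own batch. The key is a comparison of consecutive angles.

**Lemma 4.1.** *Let $s^Ty>0$ and $H=\mathcal U_{s,y}(\theta I)$ with $\theta=s^Ty/\|y\|^2$. Let $\mathcal M$ be a subspace, and let $s'=Hg$ with $0\ne g\in\mathcal M$.*

*(a) If $y\in\mathcal M$, then $\cos(s',\mathcal M)\ge\cos(s,\mathcal M)$.*

*(b) In all cases, $\cos(s',\mathcal M)\ge\frac18\max\{\cos(s,\mathcal M),\cos(s,y)\}$.*

*Proof.* See Appendix 7.1. ∎

**Theorem 4.2 (Memory one, arbitrary finite data).** *Let Assumption 1 hold, let $u$ take finitely many values, and let $m=1$. There is a constant $\Lambda$ such that $\lambda I\preceq H_k\preceq\Lambda I$ for all $k$, all stepsizes, and all sequences of batches. Under (3.1), $x_k\to x^\dagger$ a.s. Under (3.2), $\mathsf E[f(x_k)]-f^*=\mathcal O(1/k)$.*

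*Proof.* Delete the iterations with $g_k=0$ and renumber the rest. There are finitely many batch matrices, so $\ell\triangleq\min_A\ell(A)>0$.

For subspaces $\mathcal M$ and $\mathcal L$, the map $s\mapsto\max\{\|P_{\mathcal M}s\|,\|P_{\mathcal L}s\|\}$ is a norm on $\mathcal M+\mathcal L$. It depends on $s$ only through $P_{\mathcal M+\mathcal L}s$. There are finitely many sums of row spaces of batch matrices. Hence there is $\omega\in(0,1]$ such that, for any two such sums and all $s\ne0$,

$$\max\{\cos(s,\mathcal M),\cos(s,\mathcal L)\}\ge\omega\cos(s,\mathcal M+\mathcal L).\tag{4.1}$$

By Property 1, $s_j^Ty_j\ge\ell\|P_{\mathcal L_j}s_j\|^2$ and $\|y_j\|\le L\|P_{\mathcal L_j}s_j\|$. Therefore

$$\cos(s_j,y_j)\ge(\ell/L)\cos(s_j,\mathcal L_j).\tag{4.2}$$

Fix $k$, and set $\mathcal M_j\triangleq\mathcal L_j+\dots+\mathcal L_k$ for $j\le k$. For $j<k$, the step $s_{j+1}$ is a multiple of $H_{j+1}g_{j+1}$, and $g_{j+1}\in\mathcal M_{j+1}$.

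If $\mathcal M_j=\mathcal M_{j+1}$, then $y_j\in\mathcal M_{j+1}$, and Lemma 4.1(a) gives

$$\cos(s_{j+1},\mathcal M_{j+1})\ge\cos(s_j,\mathcal M_j).$$

Otherwise, Lemma 4.1(b), (4.2), and (4.1) give

$$\cos(s_{j+1},\mathcal M_{j+1})\ge\frac{\omega\ell}{8L}\cos(s_j,\mathcal M_j).$$

The second case occurs at most $n-1$ times, because the dimension of $\mathcal M_j$ drops each time. Since $H_0=I$, we have $\cos(s_0,\mathcal M_0)=1$. We conclude that

$$\cos(s_k,\mathcal L_k)\ge\varrho\triangleq\left(\frac{\omega\ell}{8L}\right)^{n-1}.$$

Thus $c_k\ge\ell\varrho^2$, and (2.2) gives $\|H_{k+1}\|\le2/(\ell\varrho^2)$. Proposition 3.2 completes the proof. ∎

### 4.2. Arbitrary memory

Define

$$q\triangleq\min\{n,2m+2\},\qquad\Phi_k\triangleq\theta_k^{\,q-n}\det H_k,\qquad\Gamma(A)\triangleq(m+1)2^q\left(\frac{L}{\ell(A)}\right)^{q+1}\ge1.$$

The next lemma shows that $\Phi_k$ grows by a factor that depends only on the current batch, however small the stored curvatures are. The first inequality of (2.1) plays the part of the line search condition in Powell's argument.

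**Lemma 4.3 (Controlled growth).** *Under Assumption 1, for all $k$,*

$$\lambda^{q-1}\|H_k\|\le\Phi_k\le\|H_k\|^q,\qquad\Phi_{k+1}\le\Gamma(A_k)\Phi_k.$$

*Proof.* Choose a $q$-dimensional subspace $\mathcal S$ that contains all pairs stored at times $k$ and $k+1$. The matrices $H_k$ and $H_{k+1}$ leave $\mathcal S$ invariant, and they equal $\theta_kI$ and $\theta_{k+1}I$ on $\mathcal S^\perp$. Thus $\Phi_k$ and $\Phi_{k+1}$ are the determinants of their restrictions to $\mathcal S$.

If the memory is nonempty, its newest pair satisfies $y^TH_ky=\theta_k\|y\|^2$. The largest eigenvalue of $H_k$ is therefore attained on $\mathcal S$, as it also is when $H_k=I$. Together with $H_k\succeq\lambda I$, this proves the first two inequalities.

The last inequality is trivial if $g_k=0$, so let $g_k\ne0$. Let $C=\theta_kI$ if no pair is discarded at iteration $k$. Otherwise, let $C$ be the update of $\theta_kI$ by the discarded pair. In both cases, Property 2(b) gives $C\succeq I/(2L)$.

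Let $\mathcal T$ be the composition of the updates stored at time $k+1$. Then $H_{k+1}=\mathcal T(\theta_{k+1}I)$ and $\mathcal U_{s_k,y_k}(H_k)=\mathcal T(C)$. Since $2L\theta_{k+1}\ge1$, Property 2(a) and (2.1) give

$$H_{k+1}\preceq2L\theta_{k+1}\,\mathcal T(C)\preceq\frac{2L}{\ell(A_k)}\,\mathcal U_{s_k,y_k}(H_k).\tag{4.3}$$

Next, $s_k^TH_k^{-1}s_k=\gamma_k|s_k^Tg_k|$ and $|s_k^Tg_k|\ge\gamma_k\lambda\|g_k\|^2$. By (2.1),

$$\frac{s_k^TH_k^{-1}s_k}{s_k^Ty_k}\le\frac{\gamma_k\|g_k\|^2}{\ell(A_k)\,|s_k^Tg_k|}\le\frac{(m+1)L}{\ell(A_k)}.$$

Restrict (4.3) to $\mathcal S$, take determinants, and apply Property 2(c). ∎

A batch that is nondegenerate on the leading eigenspace of $H_k$ produces a well-conditioned pair.

**Lemma 4.4.** *Let $b\le n$ and $H\succ0$. Let the columns of $W\in\mathbb R^{n\times b}$ be orthonormal eigenvectors for the $b$ largest eigenvalues of $H$. If $\sigma_{\min}(AW)\ge\varepsilon>0$, then every $s$ in the range of $HA^T$ satisfies*

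$$\|s\|\le\left(\frac2\varepsilon+\frac{\|A\|}{\varepsilon^2}\right)\|As\|.$$

*Proof.* See Appendix 7.2. ∎

**Assumption 2 (General position).** We have $b\le n$ and $\bar\Gamma\triangleq\mathsf E[\Gamma(A)^2]<\infty$. Moreover, for some $\varepsilon>0$,

$$\zeta\triangleq m\,\bar\Gamma^{\,m-1}\sup_{x,W}\mathsf E\left[\Gamma(A)^2\,\mathbf 1\{\sigma_{\min}(AW)\le\varepsilon\ \text{ or }\ \nabla F(x,\xi)=0\}\right]<1,$$

where $x\in\mathbb R^n$ and $W$ ranges over the $n\times b$ matrices with orthonormal columns.

If $\Sigma$ is singular, this assumption can be applied after restricting the problem to $x_0+\mathcal R$.

**Theorem 4.5 (Arbitrary memory, data in general position).** *Under Assumptions 1 and 2, $\sup_k\mathsf E\|H_k\|^2$ is bounded by a constant that does not depend on $x_0$ or on the stepsizes. Under (3.1), $x_k\to x^\dagger$ a.s. Under (3.2), $k(f(x_k)-f^*)$ is bounded in probability.*

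*Proof.* Let $W_j$ be an $\mathcal F_j$-measurable choice of the matrix in Lemma 4.4 for $H_j$. Let $E_j$ be the event that $\sigma_{\min}(A_jW_j)\le\varepsilon$ or $g_j=0$.

Outside $E_j$, a pair is stored. The step $s_j$ lies in the range of $H_jA_j^T$, and $s_j^Ty_j\ge\alpha\|A_js_j\|^2/b$. Since $\|A_j\|\le R\sqrt b$, Lemma 4.4 bounds $c_j$ below by a positive constant.

If none of $E_k,\dots,E_{k+m-1}$ occurs, then all pairs stored at time $k+m$ are of this kind. By (2.2) and Lemma 4.3, $\Phi_{k+m}^2$ is then at most a constant $C$. In all cases, Lemma 4.3 gives

$$\Phi_{k+m}^2\le C+\Phi_k^2\sum_{j=k}^{k+m-1}\mathbf 1_{E_j}\prod_{i=k}^{k+m-1}\Gamma(A_i)^2.$$

Each batch is independent of its past. Taking successive conditional expectations yields

$$\mathsf E[\Phi_{k+m}^2\mid\mathcal F_k]\le C+\zeta\,\Phi_k^2.$$

For $k<m$ we have $\mathsf E[\Phi_k^2]\le\bar\Gamma^m$. Hence $\mathsf E[\Phi_k^2]\le\bar\Gamma^m+C/(1-\zeta)$ for all $k$. Lemma 4.3 transfers this bound to $\|H_k\|^2$, and Proposition 3.2 applies. ∎

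**Corollary 4.6.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) The vector $u$ has a bounded density, $n\ge b+8m+12$, and $\mathsf P(\nabla F(x,\xi)=0)=0$ for every $x$.*

*(b) We have $b=1$, and $(u,v)$ is uniform on $N\ge2mn\,\Gamma_{\max}^{2m}$ data points, where $\Gamma_{\max}$ is the largest value of $\Gamma(A)$. Any $n$ of the features are linearly independent, and no $x$ makes more than $n$ of the sampled gradients vanish.*

*Proof.* (a) The density of $A$ is bounded and compactly supported. It is thus at most a constant times the standard Gaussian density, so it suffices to estimate under the Gaussian law.

We have $\sigma_{\min}(A)^{-2}\le\operatorname{tr}(AA^T)^{-1}=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other rows. Each $d_i^2$ is chi-squared with $n-b+1>8m+12$ degrees of freedom. Since $\Gamma(A)^2$ is at most a constant times $\sigma_{\min}(A)^{-(8m+12)}$, we obtain $\bar\Gamma<\infty$.

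The Gaussian law of $AW$ does not depend on $W$. Hence $\sup_W\mathsf P(\sigma_{\min}(AW)\le\varepsilon)\to0$ as $\varepsilon\to0$. As $\Gamma(A)^2$ is integrable, $\zeta\to0$.

(b) For small $\varepsilon$, no unit vector $w$ satisfies $|u^Tw|\le\varepsilon$ for $n$ of the features. Thus $\zeta\le m\Gamma_{\max}^{2m}(2n-1)/N<1$. ∎

### 4.3. Logistic regression

The logistic loss violates Assumption 1(a), but only for large arguments.

**Corollary 4.7.** *Let $\phi(z,v)=\ln(1+e^{-vz})$ with $v\in\{-1,1\}$. Let Assumption 1(b) hold and let $X^*\ne\emptyset$. Suppose either that $m=1$ and $u$ takes finitely many values, or that $u$ has a bounded density and $n\ge b+8m+12$. For every $x_0$ and $\epsilon\in(0,1)$, there is $\bar\gamma>0$ such that $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\le\bar\gamma$ imply $\mathsf P(x_k\to x^\dagger)\ge1-\epsilon$.*

*Proof.* Suppose $f$ were nonincreasing along a nonzero direction $d\in\mathcal R$. Then $vu^Td\ge0$ a.s., with strict inequality on an event of positive probability. So $f$ would decrease strictly along $d$, contradicting $X^*\ne\emptyset$. The level sets of $f$ are therefore bounded modulo $\mathcal R^\perp$.

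Let $U=1+4\Delta_0/\epsilon$. Choose $R'>0$ such that, a.s., $|u^Tx|\le R'$ for all $x$ with $f(x)\le f^*+U$. Let $\tilde\phi$ agree with $\phi$ on $[-R',R']$ and have the constant second derivative $\phi''(R',v)$ outside this interval. Then $\tilde\phi\ge\phi$, and $\tilde\phi$ satisfies Assumption 1. The modified problem has the same optimal value, the same solutions, and the same $\Delta_0$.

The function $\tilde\phi'(\cdot,v)$ has a single zero, which is not $0$. In the density case, the modified sampled gradients thus vanish with probability zero. So Theorem 4.2 or Theorem 4.5 applies to the modified problem.

By Proposition 3.2(c), if $\bar\gamma$ is small, the modified iterates stay in the level set $\{f\le f^*+U\}$ with probability at least $1-\epsilon$. On this event they coincide with the original iterates. ∎

## 5. Stochastic LBFGS methods that diverge

### 5.1. Memory at least two

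The hypothesis $m=1$ in Theorem 4.2 cannot be relaxed, and Assumption 2 cannot be dropped from Theorem 4.5.

**Theorem 5.1 (Divergence on finite data).** *For every $m\ge2$ and $b\ge1$, there is a least squares problem, $\phi(z,v)=\frac12(z-v)^2$, with $(u,v)$ uniform on sixteen points, $n=3$, and $f$ strongly convex, such that the following hold for every $x_0$.*

*(a) If $\sum_k\gamma_k=\infty$, then $\limsup_kf(x_k)=\infty$ a.s.*

*(b) Let $\gamma_k=\gamma/(k+1)^a$ with $0<a\le1$. The same conclusion holds if $y_k$ is replaced by $y_k+\tau_ks_k$, for deterministic shifts $0\le\tau_k=o(\gamma_k)$.*

The mechanism is a sequence of samples in a plane that amplifies the part of $H_k$ orthogonal to that plane. Each repetition of the sequence gains more than it costs in probability.

Let $e_1,e_2,e_3$ be the standard basis, and call a vector *planar* if it lies in the span of $e_1$ and $e_2$. For parameters $\kappa,\theta>0$, let

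$$p_1=\frac{e_2}{\sqrt\kappa},\qquad p_2=\frac{e_1+e_2}{\sqrt{2\theta}},\qquad p_4=\frac{e_1+e_2}{\sqrt2},$$

and let $p_3$ be a planar unit vector chosen below. The features are

$$e_1,\quad e_2,\quad e_3,\quad e_1+e_3,\quad p_1,\quad p_2,\quad p_3,\quad p_4,$$

and each appears with both labels $\pm1$.

To *play* $u$ at iteration $k$ means that the batch consists of $b$ copies of $(u,v)$, where $v$ is a label with $|u^Tx_k-v|\ge1$. Given $\mathcal F_k$, this has probability at least $16^{-b}$. The stored pair is then a multiple of $(t,u)$, where

$$t=\frac{H_ku}{u^TH_ku},\qquad\mathcal U_{t,u}(C)=(I-tu^T)C(I-ut^T)+tt^T,\qquad\theta_{k+1}=\frac1{\|u\|^2}.\tag{5.1}$$

These quantities depend on neither $x_k$ nor $\gamma_k$.

Since $H_{k+1}u=t$, playing $u$ again stores the same pair. Also, $\mathcal U_{t,u}\circ\mathcal U_{t,u}=\mathcal U_{t,u}$. This leads to two operations:

- A *long run* of $u$ consists of $m$ plays. It results in the matrix $\mathcal U_{t,u}(I/\|u\|^2)$.
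- A *short run* of $u$ consists of $m-1$ plays. It results in $\mathcal U_{t,u}\,\mathcal U_{t',u'}(I/\|u\|^2)$, where $(t',u')$ is the pair stored just before the run.

For a unit vector $u$ and $d\perp u$, we have

$$\mathcal U_{u+d,u}(I)=I+ud^T+du^T+2dd^T.\tag{5.2}$$

Let $S(\delta,h)$ denote the memory holding $m$ copies of $(e_1+\delta e_2+he_3,\ e_1)$. A *cycle* consists of short runs of $p_1$ and $p_2$, followed by long runs of $p_3$, $p_4$, and $e_1$. It takes $5m-2$ iterations. Set $Q\triangleq16^{5mb}$.

**Lemma 5.2 (Amplification).** *The parameters $\theta$, $\kappa$, $p_3$, and $\delta_0>0$ can be chosen so that a cycle maps $S(\delta,h)$ to $S(\psi(\delta),\chi(\delta)h)$, where $\psi$ and $\chi$ are continuous, and $|\psi(\delta)|\le\delta_0/2$ and $\chi(\delta)\ge2Q$ whenever $|\delta|\le\delta_0$.*

*Proof.* See Appendix 7.3. ∎

**Lemma 5.3 (Entry).** *There is an integer $T_0$ such that, from any memory, a suitable sequence of $T_0$ plays leads to some $S(\delta,h)$ with $|\delta|\le\delta_0/2$ and $\frac1{10}\le|h|\le1$.*

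*Proof.* See Appendix 7.4. ∎

*Proof of Theorem 5.1.* Part (b) is proved in Appendix 7.5. For (a), a *trial of order $i$* consists of the entry sequence, $i$ cycles, and one play of $e_3$. Given the past, it occurs with probability at least $\pi_0Q^{-i}$, where $\pi_0=16^{-b(T_0+1)}$.

Before the last play, $|h|\ge Q^i/10$, and (5.2) gives $e_3^THe_3=1+2h^2$. If the last play is at iteration $k$, then

$$\|s_k\|\ge\gamma_kQ^{2i}/50.$$

Let $I_0=\{k:\gamma_k\ge1\}$, and let $I_i=\{k:Q^{-2i}\le\gamma_k<Q^{2-2i}\}$ for $i\ge1$. Fix positive integers $j$ and $k_0$. A trial of order $i+j$ that ends at an index in $I_i$ produces a step of length at least $Q^{2j}/50$. Its duration is $T=T_0+1+(5m-2)(i+j)$.

At least $(|I_i|-k_0)/T-1$ such trials can be scheduled on disjoint intervals after time $k_0$. The probability that none of them occurs is at most

$$\exp\left(-\pi_0Q^{-i-j}\left[\frac{|I_i|-k_0}{T}-1\right]\right).$$

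If some $I_i$ is infinite, this bound is zero. Otherwise, $\sum_k\gamma_k=\infty$ implies $\sum_i|I_i|Q^{-2i}=\infty$. Then $|I_i|\ge Q^{3i/2}$ for infinitely many $i$, and the bound tends to zero along these $i$.

Since $j$ and $k_0$ are arbitrary, $\limsup_k\|s_k\|=\infty$ a.s. The iterates are therefore unbounded. The features span $\mathbb R^3$, so $f$ is strongly convex and the claim follows. ∎

**Remark 1 (How large a shift is needed).** Let $\gamma_k=\gamma/(k+1)$ and $\tau_k=(k+1)^{-d}$ with $d\ge0$. Every stored pair then has $c_j\ge\tau_k$, so Lemma 2.1, with $L+1$ in place of $L$, gives $\|H_k\|=\mathcal O(k^{dm})$. By Proposition 3.2(a), the shifted scheme converges on every problem satisfying Assumption 1 if $d<1/(2m)$. By Theorem 5.1(b), it can diverge if $m\ge2$ and $d>1$.

### 5.2. Curvature from an independent batch

Lemma 4.3 relies on computing $y_k$ from the batch that produced $s_k$. Consider instead

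$$y_k:=\nabla F(x_{k+1},\xi_k')-\nabla F(x_k,\xi_k'),\tag{5.3}$$

where $\xi'_k$ is an independent batch of size $b$. This is the decoupling used in [3], applied at every iteration and without averaging.

**Theorem 5.4 (Exact threshold).** *Let $\phi(z,v)=\frac12(z-v)^2$ and $v=u^Tx^*+\varsigma$, where $\varsigma$ is independent of $u$, centered, atomless, and of finite variance. Suppose $u$ has a bounded, compactly supported density that is bounded away from zero near the origin. Use (5.3), any memory $m\ge1$, and $\gamma_k=\gamma/(k+1)^a$ with $\frac12<a\le1$.*

*(a) If $ab>2$, then $x_k\to x^*$ a.s.*

*(b) If $ab\le2$, then $\limsup_kf(x_k)=\infty$ a.s.*

*Proof.* Since $\varsigma$ is atomless, $g_k\ne0$ a.s. Uniformly over unit vectors $w$, the density of $u^Tw$ is bounded above, and it is bounded away from zero near $0$. We have $c_k=\|A_k's_k\|^2/(b\|s_k\|^2)$, where the feature matrix $A_k'$ of $\xi_k'$ is independent of $s_k$. Thus there are positive constants $C_1,C_2,r_0$ such that

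$$C_1r^{b/2}\le\mathsf P(c_k\le r\mid\mathcal F_k,\xi_k)\le C_2r^{b/2}\qquad\text{for }0<r\le r_0.\tag{5.4}$$

In particular, $c_k>0$ a.s., and Lemma 2.1 applies.

(a) Choose $p$ with $1/a<p<\min\{2,b/2\}$. By (5.4), the conditional expectations of $c_k^{-p}$ are uniformly bounded. Then (2.2) gives $\sup_k\mathsf E\|H_k\|^p<\infty$. Hence $\sum_k(\gamma_k\|H_k\|)^p<\infty$ a.s., which implies $\sum_k\eta_k<\infty$ a.s. Apply Proposition 3.2(a).

(b) We first claim that there is $r_1>0$ with

$$\mathsf P(|w^T\nabla F(x,\xi)|\ge r_1)\ge\tfrac14\qquad\text{for all }x\text{ and all unit }w.\tag{5.5}$$

Choose $r'>0$ such that $\mathsf P(|w^Tu_1|\ge r')\ge\frac12$ for all unit $w$. Choose $r''>0$ such that $\sup_z\mathsf P(|\varsigma-z|<r'')\le\frac12$. Conditioning on everything except the noise of the first sample gives (5.5) with $r_1=r'r''/b$.

Fix $K>0$, and let $w$ be a unit leading eigenvector of $H_{k+1}$. Consider the event that $c_k\le\gamma_{k+1}/K$ and $|w^Tg_{k+1}|\ge r_1$. For large $k$, its probability given $\mathcal F_k$ is at least $\frac14C_1(\gamma_{k+1}/K)^{b/2}$. On this event, (2.2) gives

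$$\|s_{k+1}\|\ge\gamma_{k+1}\|H_{k+1}\|\,r_1\ge Kr_1.$$

Since $ab\le2$, these probabilities have an infinite sum over even $k$. By the conditional Borel–Cantelli lemma [8], the event occurs infinitely often a.s. As $K$ is arbitrary and $f$ is strongly convex, the claim follows. ∎

For $b\le2$, the variant (5.3) thus fails for every $a\in(\frac12,1]$. If $n\ge b+8m+12$, the same problems satisfy Corollary 4.6(a), so (S-LBFGS) converges on them.

## 6. Concluding remarks

For losses of linear predictors satisfying Assumption 1, unmodified stochastic LBFGS converges on all finite data sets if and only if its memory is one. With a larger memory, a safeguard such as the shift of [20] is necessary in the worst case. It is unnecessary for data in general position, provided each pair is computed on the batch that produced the step.

Several questions remain open. Remark 1 places the critical decay exponent of the shift only between $1/(2m)$ and $1$. The dimension condition in Corollary 4.6(a) is unlikely to be sharp. Finally, our positive results use the fact that a sampled gradient lies in the range of the sampled Hessian, so they do not cover the general convex samples treated in [20].

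## 7. Appendix

### 7.1. Proof of Lemma 4.1

Let $\hat y=y/\|y\|$ and $t=s/(s^T\hat y)$. Then $t^T\hat y=1$ and $\|t\|=1/\cos(s,y)\ge1$. Expanding the update gives

$$H/\theta=I-t\hat y^T-\hat yt^T+2tt^T.$$

Normalize so that $\|g\|=1$ and $s'=Hg/\theta$. With $r=t^Tg$, $w=g-r\hat y$, and $\rho=2r-\hat y^Tg$, we obtain

$$s'=w+\rho t,\qquad g^Ts'=\|w\|^2+r^2.$$

Write $P=P_{\mathcal M}$.

(a) Here $w\in\mathcal M$, and $w^TPt=w^Tt=0$. Hence $\|Ps'\|\ge|\rho|\,\|Pt\|$, while $(I-P)s'=\rho(I-P)t$. The tangent of the angle between $s'$ and $\mathcal M$ is therefore at most the corresponding tangent for $t$.

(b) Let $z=\|Ps'\|$. We have $z\ge g^Ts'\ge\frac12(\|w\|+|r|)^2$ and $\|w\|+|r|\ge\|g\|=1$. Thus $1\le\|w\|+|r|\le2z$, and $|\rho|\le2|r|+1\le6z$. This gives

$$\|s'\|\le2z+6z\|t\|\le\frac{8z}{\cos(s,y)}.$$

Moreover, $|\rho|\,\|Pt\|\le z+\|w\|\le3z$. If $Pt\ne0$, it follows that

$$\|s'\|\le2z+\frac{3z}{\cos(s,\mathcal M)}\le\frac{5z}{\cos(s,\mathcal M)}.\qquad∎$$

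### 7.2. Proof of Lemma 4.4

Let $w=As$, and let $\lambda_b$ be the $b$th largest eigenvalue of $H$. Since $H^{-1}s$ lies in the range of $A^T$, the vector $s$ minimizes $z^TH^{-1}z$ subject to $Az=w$.

The vector $z=W(AW)^{-1}w$ is feasible, and $z^TH^{-1}z\le\|w\|^2/(\varepsilon^2\lambda_b)$. On the other hand, $s_\perp=(I-WW^T)s$ satisfies $\|s_\perp\|^2/\lambda_b\le s^TH^{-1}s$. Hence $\|s_\perp\|\le\|w\|/\varepsilon$.

Finally, $W^Ts=(AW)^{-1}(w-As_\perp)$ has norm at most $(1+\|A\|/\varepsilon)\|w\|/\varepsilon$. Add the two bounds. ∎

### 7.3. Proof of Lemma 5.2

For a symmetric $3\times3$ matrix $C$, let $P$ be its leading $2\times2$ block, and let $c\in\mathbb R^2$ be the planar part of $Ce_3$. Write $t=(\bar t,t_3)$. For planar $u$, formula (5.1) gives

$$\bar t=\frac{Pu}{u^TPu},\qquad t_3=\frac{c^Tu}{u^TPu},$$

where $P$ and $c$ are taken from the current matrix $H_k$. The update $\mathcal U_{t,u}$ acts on blocks by

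$$P\mapsto(I-\bar tu^T)P(I-u\bar t^T)+\bar t\bar t^T,\qquad c\mapsto(I-\bar tu^T)(c-t_3Pu)+t_3\bar t.\tag{7.1}$$

Along a cycle from $S(\delta,h)$, all planar quantities are thus smooth functions of $\delta$ alone, and all third coordinates are linear in $h$. The cycle ends at $S(\psi(\delta),\chi(\delta)h)$ with $\psi$ and $\chi$ smooth. We compute it at $\delta=0$, where initially $P=I$ and $c=(h,0)^T$.

*Short run of $p_1$.* We get $\bar t=(0,\sqrt\kappa)^T$ and $t_3=0$. The new matrix is built from $\kappa I$ by the pairs of $e_1$ and $p_1$. It has $P=\operatorname{diag}(1,\kappa)$ and $c=(h,0)^T$.

*Short run of $p_2$.* Let $\epsilon=(2\theta)^{-1/2}$, so that $u=p_2=\epsilon(1,1)^T$. Then

$$\bar t=\frac{(1,\kappa)^T}{\epsilon(1+\kappa)},\qquad t_3=\frac h{\epsilon(1+\kappa)}.$$

The pair of $e_1$ has now been discarded. The new matrix is the update by $(t,u)$ of a matrix with blocks $\operatorname{diag}(\theta,\kappa)$ and $c=0$. Set

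$$u^\perp=\epsilon(-1,1)^T,\qquad t^\perp=\frac{(-\kappa,1)^T}{\epsilon(1+\kappa)}.$$

Then $(t^\perp)^Tu^\perp=1$ and $I-\bar tu^T=u^\perp(t^\perp)^T$. By (7.1), the new blocks are

$$P'=\frac{\kappa(1+\theta\kappa)}{\epsilon^2(1+\kappa)^2}\,u^\perp(u^\perp)^T+\bar t\bar t^T,\qquad c'=t_3\left(\bar t+\frac{\kappa(\theta-1)}{1+\kappa}u^\perp\right).$$

Since $P'u=\bar t$ and $P't^\perp$ is a multiple of $u^\perp$, we find $c'=hP'r$, where

$$r=\frac1{1+\kappa}\left[\begin{pmatrix}1\\1\end{pmatrix}+\frac{\theta-1}{1+\theta\kappa}\begin{pmatrix}-\kappa\\1\end{pmatrix}\right].$$

As $\kappa\to0$ with $\theta$ fixed, $r\to(1,\theta)^T$ and $P'\to\operatorname{diag}(2\theta,0)$. We choose $p_3$ to be a unit eigenvector for the smaller eigenvalue of $P'$, with its sign such that $p_3\to e_2$.

*Long runs.* The run of $p_3$ has $\bar t=p_3$ and $t_3=h\,r^Tp_3$. By (5.2), a long run of a planar unit vector $u$ with $\bar t=u$ leaves $P=I$ and $c=t_3u$. Applying this to the remaining two runs gives $\psi(0)=0$ and

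$$\chi(0)=(r^Tp_3)(p_3^Tp_4)(p_4^Te_1)\longrightarrow\theta/2\qquad\text{as }\kappa\to0.$$

Take $\theta=8Q$, and then $\kappa$ so small that $\chi(0)\ge3Q$.

*Stability in the plane.* For general $\delta$, the run of $p_4$ stores $\bar t=p_4+\delta'(e_2-e_1)/\sqrt2$, where $\delta'=\mathcal O(\delta)$. Formula (5.2) then gives $e_2^TPe_1=-\delta'^2$ and $e_1^TPe_1=1+\mathcal O(\delta')$. Hence $\psi(\delta)=\mathcal O(\delta^2)$, and any sufficiently small $\delta_0$ has the stated properties. ∎

### 7.4. Proof of Lemma 5.3

Begin with a long run of $e_1$. After a long run of $e_i$, the matrix has the form (5.2) with $u=e_i$ and some $d\perp e_i$. Let $j$ and $l$ be the other two indices. A long run of $e_j$ replaces $d$ by

$$d'=\frac{d_je_i+2d_jd_le_l}{1+2d_j^2},\qquad\|d'\|^2=\frac{d_j^2(1+4d_l^2)}{(1+2d_j^2)^2}.$$

If $|d_j|\ge|d_l|$, then $\|d'\|\le1$. If $|d_j|\le|d_l|$, then the inequality $z/(1+2z)^2\le\frac18$ for $z\ge0$ gives

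$$\|d'\|^2\le d_j^2+\tfrac12d_l^2\le\tfrac34\|d\|^2.$$

One run of the first kind, followed by a fixed number of runs of the second kind, therefore brings $H$ into any prescribed neighborhood of $I$.

Suppose now that $H=I$, and make a long run of $e_1$ followed by a short run of $e_1+e_3$. The resulting matrix has the eigenvectors $e_1+e_3$ and $e_1-e_3$, with eigenvalues $\frac12$ and $\frac34$. Thus $He_1=\frac58e_1-\frac18e_3$, and a long run of $e_1$ ends at $S(0,-\frac15)$.

The outcome of these three runs depends continuously on the starting matrix. The lemma follows by taking the neighborhood small enough. ∎

### 7.5. Proof of Theorem 5.1(b)

With a shift, playing $u$ stores a multiple of $(t,u+\tau_kt)$, where $t$ is as in (5.1). Repeated plays now store only approximately equal pairs.

Fix a tolerance $\epsilon>0$, to be chosen below. Call the memory *regular of height $h$* if its pairs come from $m$ plays of $e_1$, with $t_j=e_1+\delta_je_2+h_je_3$ for $j=1,\dots,m$, and

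$$h_m=h,\qquad|h|\ge\tfrac1{20},\qquad|\delta_m|\le\delta_0,\qquad|\delta_j-\delta_m|\le\epsilon,\qquad|h_j/h-1|\le\epsilon.$$

*Cycles.* We claim that there are $\epsilon,\bar\tau>0$ and $Q'<\infty$ with the following property. If all shifts involved satisfy $\tau(1+h^2)\le\bar\tau$, then a cycle maps a regular memory of height $h$ to a regular memory of height $h'$, where $Q\le|h'/h|\le Q'$.

Let $D=\operatorname{diag}(1,1,h)$, and pass to the variables $\tilde t=D^{-1}t$, $\tilde y=Dy$, and $\tilde H=D^{-1}HD^{-1}$. The BFGS update keeps its form. For planar $u$,

$$\tilde t=\frac{\tilde Hu}{u^T\tilde Hu},\qquad\tilde y=u+\operatorname{diag}(\tau,\tau,\tau h^2)\,\tilde t.$$

The updates start from the matrix $\big(\tilde t^T\tilde y/\tilde y^TD^{-2}\tilde y\big)D^{-2}$.

The rescaled outcome of a cycle is thus a function of the numbers $\delta_j$, $h_j/h$, $\tau$, $\tau h^2$, and $h^{-2}\in[0,400]$. At zero shifts, all denominators are positive and independent of $h^{-2}$. The function is therefore uniformly continuous near the compact set of regular data with zero shifts.

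At zero shifts, the final $m$ pairs are equal. By Lemma 5.2 and continuity, for small $\epsilon$ they satisfy $|\delta'|\le\frac34\delta_0$ and $|h'/h|\ge\frac32Q$. Fix such an $\epsilon$, and then take $\bar\tau$ small. This proves the claim.

*Entry.* For $m$ iterations, play a basis vector $u$ with $|u^Tw|\ge1/\sqrt3$, where $w$ is a unit leading eigenvector of the current matrix. Each of these plays gives

$$\|t\|^2\le\frac{\|H\|}{u^THu}\le\frac1{(u^Tw)^2}\le3.$$

The memory now lies in a fixed compact set. Next, play the sequence that Lemma 5.3 prescribes for this memory with its shifts set to zero. There are finitely many such sequences. By uniform continuity, for small shifts the result is a regular memory with $|h|\le2$.

*Trials.* Fix $K>0$, let $k$ be large, and consider the iterations in $[k,2k]$. Their stepsizes are at least $\gamma_k/2$, and their shifts are uniformly $o(\gamma_k)$.

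A trial consists of the entry, then cycles until $h^2\ge K/\gamma_k$, and then one play of $e_3$. Throughout the trial $h^2=\mathcal O(1/\gamma_k)$, so the condition on the shifts holds. Before the last play,

$$e_3^THe_3\ge\frac{h^2}{1+\tau\|t\|^2}\ge\frac{h^2}2.$$

The last step therefore has length at least $K/4$.

A trial contains at most $1+\log_Q(20\sqrt{K/\gamma_k})$ cycles. It lasts $\mathcal O(\ln k)$ iterations, and its conditional probability is at least $c\,k^{-1/2}$ for a constant $c=c(K)>0$. The number of disjoint trials that fit in $[k,2k]$ is of order $k/\ln k$. The probability that none occurs thus tends to zero.

Hence, a.s., steps of length at least $K/4$ occur infinitely often. Since $K$ is arbitrary, the proof is complete. ∎

## References

[1] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, IMA J. Numer. Anal. 41 (2021), 1–27.

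[2] A. S. Berahas, J. Nocedal, and M. Takáč, *A multi-batch L-BFGS method for machine learning*, NeurIPS, 2016.

[3] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, *A stochastic quasi-Newton method for large-scale optimization*, SIAM J. Optim. 26 (2016), 1008–1031.

[4] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist. 25 (1954), 463–483.

[5] F. E. Curtis, *A self-correcting variable-metric algorithm for stochastic optimization*, ICML, 2016.

[6] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[7] L. Ding, Q. Jin, J. Yang, and B. Zhou, *On the complexity of BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009, 2026.

[8] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[9] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. 112 (1989), 189–193.

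[10] A. Jalilzadeh, A. Nedić, U. V. Shanbhag, and F. Yousefian, *A variable sample-size stochastic quasi-Newton method for smooth and nonsmooth stochastic convex optimization*, arXiv:1804.05368, 2018.

[11] F. Mannel, *A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization*, arXiv:2401.03805, 2024.

[12] R. Meshulam, *On products of contractions*, Discrete Math. 154 (1996), 307–310.

[13] A. Mokhtari and A. Ribeiro, *Global convergence of online limited memory BFGS*, J. Mach. Learn. Res. 16 (2015), 3151–3181.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[15] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM–AMS Proc. 9, 1976, 53–72.

[16] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. 22 (1951), 400–407.

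[17] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971, 233–257.

[18] N. N. Schraudolph, J. Yu, and S. Günter, *A stochastic quasi-Newton method for online convex optimization*, AISTATS, 2007.

[19] X. Wang, S. Ma, D. Goldfarb, and W. Liu, *Stochastic quasi-Newton methods for nonconvex stochastic optimization*, SIAM J. Optim. 27 (2017), 927–956.

[20] F. Yousefian, A. Nedić, and U. V. Shanbhag, *On stochastic and deterministic quasi-Newton methods for non-strongly convex optimization: Asymptotic convergence and rate analysis*, arXiv:1710.05509, 2017.
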